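\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\wl}{\underline{w}}
\newcommand{\wu}{\overline{w}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}

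\allowdisplaybreaks

\title{The Exact Cost of Unknown Variances\\ in Two-Armed Best Arm Identification\\ with a Fixed Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how to find the better of two Gaussian arms from $T$ samples when the variances are unknown. Let $\delta$ be the gap between the means divided by the sum of the standard deviations. An oracle that knows the variances errs with probability $\Phi(-\delta\sqrt{T})$, and \citet{Kato2022} match the exponent of this probability up to $O(\delta^3)$. We determine the optimal probability itself. It is $\Phi(-\delta\sqrt{T-d(\delta)+o(1)})$, where $d(\delta)=-\delta^{-2}\log(1-\delta^2/2)$. Unknown variances therefore cost half a sample under a small gap, and they multiply the probability of misidentification by $(1-\delta^2/2)^{-1/2}$ under a fixed gap. First, we prove a local minimax lower bound for all adaptive strategies by means of a convolution theorem. Then, we show that tracking a truncated estimate of the Neyman allocation and comparing sample averages attains this bound. The strategy needs only a known bound on the ratio of the variances. The result is uniform over gaps up to any fixed fraction of an explicit critical value, and that value cannot be raised.
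\end{abstract}

\section{Introduction}
This paper concerns \emph{best arm identification (BAI) with a fixed budget} for two Gaussian arms. A \emph{bandit model} is a pair $\nu=(\cN(\mu_1,\sigma_1^2),\cN(\mu_0,\sigma_0^2))$ with $\mu_1\ne\mu_0$ and $\sigma_1,\sigma_0>0$, and $a^*(\nu)\in\{1,0\}$ denotes its arm with the larger mean. All four parameters are unknown. In each round $t=1,\dots,T$, an agent draws an arm $A_t$ and sees a new reward $X_t$ from that arm. We write $N_{a,t}$ for the number of draws of arm $a$ in the first $t$ rounds.

A \emph{strategy} specifies, for each budget $T$, a \emph{sampling rule} that computes $A_t$ from the past and a \emph{recommendation rule} that outputs an arm $\hat a_T$ at the end. Both may use an independent random seed $\omega$. The probability of misidentification is $e_T(\nu)=\Pbb_\nu(\hat a_T\ne a^*(\nu))$. The \emph{standardized gap} and the \emph{Neyman ratios} \citep{Neyman1934} of $\nu$ are
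\[
\delta=\delta(\nu)=\frac{|\mu_1-\mu_0|}{\sigma_1+\sigma_0},\qquad p_a=\frac{\sigma_a}{\sigma_1+\sigma_0},\qquad p=p(\nu)=p_1 .
\]

An oracle that knows the variances can draw arm $a$ exactly $p_aT$ times, up to rounding, and compare the sample averages. It errs with probability $\Phi(-\delta\sqrt T)$, where $\Phi$ is the standard normal distribution function. No consistent strategy improves on its exponent $\delta^2/2$ \citep{Glynn2004,Kaufmann2016}. For unknown variances, and with known bounds on the means and variances, the main theorem of \citet{Kato2022} states that their NA-AIPW strategy satisfies
\begin{equation}\label{eq:source}
\liminf_{T\to\infty}-\frac1T\log e_T(\nu)\ \ge\ \frac{\delta^2}{2}-c\,(\delta^3+\delta^4)
\end{equation}
for small $\delta$ and some constant $c>0$; see also \citet{Kato2023}. This allows $e_T(\nu)$ to exceed the error of the oracle by a factor that is exponential in $T$. Even $c=0$ would allow a factor $e^{o(T)}$, so no statement about exponents can say what it costs to learn the variances.

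We use a finer metric, the \emph{deficiency} of \citet{Hodges1970}. It is the number $D_T(\nu)$ defined by
\[
e_T(\nu)=\Phi\Big(-\delta\sqrt{T-D_T(\nu)}\Big),
\]
with $D_T(\nu)=T$ if $e_T(\nu)>1/2$ and $D_T(\nu)=-\infty$ if $e_T(\nu)=0$. It counts the samples that the oracle could discard and still do as well as the strategy. In these terms, \eqref{eq:source} says that $D_T(\nu)\le O(\delta)\,T+o(T)$.

Our main contribution is to show that the optimal deficiency converges to the constant
\begin{equation}\label{eq:d}
d(\delta)=\frac{1}{\delta^2}\log\frac{1}{1-\delta^2/2}=\frac12+\frac{\delta^2}{8}+\cdots ,
\end{equation}
where we set $d(0)=1/2$, and $d(\delta)=\infty$ for $\delta\ge\sqrt2$. There are two parts.
\begin{itemize}
\item[(i)] No strategy has a smaller deficiency, in the local minimax sense (Theorem~\ref{thm:lower}).
\item[(ii)] The \emph{Neyman Tracking--Sample Average} (NT-SA) strategy has deficiency $d(\delta)+o(1)$ when $\delta$ is below an explicit critical gap $\delta_*$. Its deficiency also has an explicit bound that holds for every $T\ge4$ and does not depend on $T$ (Theorem~\ref{thm:upper}).
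\end{itemize}
For a fixed gap, this replaces \eqref{eq:source} by the asymptotic equality
\begin{equation}\label{eq:exact}
e_T(\nu)=\frac{1+o(1)}{\sqrt{1-\delta^2/2}}\cdot\frac{e^{-T\delta^2/2}}{\delta\sqrt{2\pi T}},
\end{equation}
in which the leading constant is optimal. The results also cover gaps that tend to zero with $T$ at any speed, and so they give the second-order term of the minimax simple regret. Table~\ref{table:contribution} places them among earlier guarantees.

\begin{table}[t]
\caption{Guarantees for two Gaussian arms.}
\label{table:contribution}
\centering
\small
\begin{tabular}{|l|c|c|l|}
\hline
 & Variances & Gap & Guarantee\\
\hline
\citet{Kaufmann2016} & known & fixed & optimal exponent\\
\hline
\citet{Kato2022} & unknown & fixed, small & optimal exponent up to $O(\delta^3)$\\
\hline
\citet{Kato2024b} & unknown & worst case & minimax regret to first order\\
\hline
\citet{Li2026} & unknown & fixed & exponent above uniform sampling if $\sigma_1\neq\sigma_0$\\
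\hline
This paper & unknown & $0<\delta<\delta_*$ & optimal probability up to $o(1)$ samples\\
\hline
\end{tabular}
\end{table}

The main difficulty is the lower bound. The constant in \eqref{eq:exact} is decided on the event that the log-likelihood ratio of two competing models stays bounded. Even after a change of measure this event has probability of order $T^{-1/2}$, so neither a Kullback--Leibler bound nor a limit experiment resolves it. We prove a convolution theorem on this event (Theorem~\ref{thm:conv}). It says that every strategy behaves as if it saw the statistic of the oracle with added noise $ZZ'/\sqrt2$, where $Z$ and $Z'$ are independent standard normal variables. One factor is the error in the common level of the rewards, and the other is the error in the Neyman ratio.

\medskip\noindent\textbf{Organization.} Section~\ref{sec:lower} gives the lower bound. Section~\ref{sec:strategy} defines the NT-SA strategy, and Section~\ref{sec:opt} proves its optimality. Section~\ref{sec:numerical} evaluates the constants, and Section~\ref{sec:related} discusses related work. The longer proofs are in the appendices.

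\section{Lower bound}
\label{sec:lower}
We begin by arranging the bandit models in pairs. For $\theta=(m,\sigma_1,\sigma_0)\in\Theta=\R\times(0,\infty)^2$ and $\delta>0$, let
\[
\nu^{\pm}_{\theta,\delta}=\big(\cN(m\pm\delta\sigma_1,\sigma_1^2),\ \cN(m\mp\delta\sigma_0,\sigma_0^2)\big),\qquad
\bar e_T(\theta,\delta)=\tfrac12\big(e_T(\nu^+_{\theta,\delta})+e_T(\nu^-_{\theta,\delta})\big).
\]
The two models have standardized gap $\delta$ and opposite best arms, and each is the reflection of the other about $m$. Every bandit model belongs to exactly one pair. These pairs are the least favorable configurations of \citet{Adusumilli2022}.

Let $\Pbb_\theta$ be the law of the experiment when arm $a$ has distribution $\cN(m,\sigma_a^2)$, and put
\[
\xi_t=(2A_t-1)\frac{X_t-m}{\sigma_{A_t}},\qquad S_t=\xi_1+\dots+\xi_t .
\]
Whatever the sampling rule, under $\Pbb_\theta$ the $\xi_t$ are i.i.d.\ $\cN(0,1)$ and independent of $\omega$. The likelihood ratio of $\nu^\pm_{\theta,\delta}$ with respect to $\Pbb_\theta$ is $\exp(\pm\delta S_T-T\delta^2/2)$. Since $e^{-T\delta^2/2}\Ebb_\theta[e^{-\delta|S_T|}]=2\Phi(-\delta\sqrt T)$,
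\begin{align}
\bar e_T(\theta,\delta)&=\tfrac12e^{-T\delta^2/2}\,\Ebb_\theta\big[e^{\delta S_T}\ind[\hat a_T=0]+e^{-\delta S_T}\ind[\hat a_T=1]\big]\nonumber\\
&=\Phi(-\delta\sqrt T)+e^{-T\delta^2/2}\,\Ebb_\theta\Big[\sinh(\delta|S_T|)\,\ind\big[\hat a_T\ne\ind[S_T>0]\big]\Big].\label{eq:excess}
\end{align}
Thus $\Phi(-\delta\sqrt T)$ is a lower bound on $\bar e_T(\theta,\delta)$ for every $T$. The second term cannot vanish for all $\theta$ at once, because $S_T$ depends on $\theta$. To measure it, we average over $\theta$.

\begin{definition}
A sequence $(q_T)$ of probability densities on $\Theta$ is \emph{regular} if there are continuously differentiable probability densities $\tilde q_T$, all supported in one compact subset of $\Theta$, such that $\|q_T-\tilde q_T\|_1\to0$ and $\|\nabla\tilde q_T\|_1=o(\sqrt T)$.
\end{definition}
By mollification, any fixed density with compact support in $\Theta$ is regular. So are the uniform densities on balls about a fixed point whose radii tend to zero more slowly than $T^{-1/2}$.

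\begin{theorem}[Lower bound]\label{thm:lower}
Consider any strategy, any regular sequence $(q_T)$, and any positive gaps $\delta_T\to\delta\in[0,\infty)$. For each $x<d(\delta)$ and all sufficiently large $T$,
\[
\int\bar e_T(\theta,\delta_T)\,q_T(\theta)\dd\theta\ >\ \Phi\big(-\delta_T\sqrt{T-x}\big).
\]
\end{theorem}
The strategy need not be consistent, and it may be designed with knowledge of $\delta_T$ and $q_T$. The theorem also has a distribution-dependent form.

\begin{corollary}\label{cor:ae}
For any strategy and any $\delta>0$, Lebesgue almost every $\theta\in\Theta$ satisfies
\[
\limsup_{T\to\infty}\ \max\big\{D_T(\nu^+_{\theta,\delta}),D_T(\nu^-_{\theta,\delta})\big\}\ \ge\ d(\delta).
\]
\end{corollary}
\begin{proof}
Otherwise there are $x<d(\delta)$, an integer $T_0$, and a compact set of positive measure on which both deficiencies are at most $x$ for all $T\ge T_0$. The uniform density on this set contradicts Theorem~\ref{thm:lower}.
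\end{proof}

\begin{remark}[Why the bound involves a pair]
A strategy can lower its error on one member of a pair by favoring an arm, so a bound for all strategies has to involve both members. Suppose that reflecting all rewards about a point leaves the draws unchanged and reverses the recommendation, as is almost surely the case for our strategy. Then the two errors are equal, and the bounds apply to each model separately.
\end{remark}

\subsection{A convolution theorem for adaptive strategies}
Draw $\theta$ from $q_T$ and then run the strategy under $\Pbb_\theta$. Under this joint law $\Pbb$, the variable $S_T\sim\cN(0,T)$ is independent of $\theta$. Define
\[
\rho_T(s)=\Pbb(\hat a_T=1\mid S_T=s).
\]
Throughout, $Z$ and $Z'$ are independent $\cN(0,1)$ variables. Let $W=ZZ'/\sqrt2$, and let $f$ be its density.

\begin{theorem}[Convolution theorem]\label{thm:conv}
Consider any strategy and any regular sequence $(q_T)$. If a subsequence of $(\rho_T)$ converges to $\rho$ in the weak-$*$ topology of $L^\infty(\R)$, then $\rho=f*\phi$ for some measurable $\phi:\R\to[0,1]$.
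\end{theorem}
The proof is in Appendix~\ref{app:conv}; the idea is as follows. Fix the data and vary $\theta$. Moving $m$ by $z$ standard errors changes $S_T$ by $Y_Tz$, where $Y_T=(N_{1,T}-p_1T)/\sqrt{Tp_1p_0}$ is the error of the allocation. Moving $\sigma_1/\sigma_0$ by $z'$ standard errors changes $Y_T$ by about $z'/\sqrt2$. Given the data, $S_T$ therefore behaves like $b+(c+Z'/\sqrt2)Z$ for some numbers $b$ and $c$. For all $b$ and $c$, the law of $W$ is a convolution factor of this law.

\subsection{Proof of Theorem~\ref{thm:lower}}
We first record two identities that the upper bound also uses. For $x<T$, let
\[
G_{T,\delta}(x)=\int_0^x\frac{e^{\delta^2y/2}}{\sqrt{1-y/T}}\dd y,\qquad G_\delta(x)=\int_0^xe^{\delta^2y/2}\dd y .
\]
If $\delta_T\to\delta$, then $G_{T,\delta_T}\to G_\delta$ locally uniformly. Differentiating in $x$ shows that
\begin{equation}\label{eq:G}
\Phi\big(-\delta\sqrt{T-x}\big)-\Phi\big(-\delta\sqrt T\big)=\frac{\delta e^{-T\delta^2/2}}{2\sqrt{2\pi T}}\,G_{T,\delta}(x).
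\end{equation}
Moreover, $\Ebb[e^{\delta^2Z^2/4}]$ equals $(1-\delta^2/2)^{-1/2}$ for $\delta<\sqrt2$ and is infinite otherwise. Hence
\begin{equation}\label{eq:Gd}
\Ebb\big[G_\delta(Z^2/2)\big]=G_\delta(d(\delta))\qquad\text{for all }\delta\ge0 .
\end{equation}

Let $k_\delta(s)=2\sinh(\delta|s|)/\delta$, with $k_0(s)=2|s|$. By \eqref{eq:excess} and \eqref{eq:G}, the inequality of the theorem is equivalent to $I_T>G_{T,\delta_T}(x)$, where
\[
I_T=\int k_{\delta_T}(s)\,e^{-s^2/(2T)}\big\{\rho_T(s)\ind[s<0]+(1-\rho_T(s))\ind[s>0]\big\}\dd s .
\]
It is therefore enough to show that $\liminf_TI_T\ge G_\delta(d(\delta))$.

Take a subsequence along which $I_T$ tends to its lower limit and $\rho_T$ has a weak-$*$ limit $\rho=f*\phi$. Restrict the integral to $|s|\le M$, let $T\to\infty$, and then let $M\to\infty$. Using Tonelli's theorem and the symmetry of $W$, we obtain
\begin{align*}
\liminf_{T\to\infty}I_T&\ge\int_{-\infty}^0k_\delta(s)\rho(s)\dd s+\int_0^\infty k_\delta(s)(1-\rho(s))\dd s\\
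&=\int\Big\{\phi(v)\,\Ebb\big[k_\delta((W-v)^+)\big]+(1-\phi(v))\,\Ebb\big[k_\delta((W+v)^+)\big]\Big\}\dd v\\
&\ge\int\Ebb\big[k_\delta((W-|v|)^+)\big]\dd v=\Ebb\Big[\int_0^{|W|}k_\delta(s)\dd s\Big].
\end{align*}
For $\delta>0$, the last expression is $2\delta^{-2}(\Ebb[\cosh(\delta W)]-1)=2\delta^{-2}(\Ebb[e^{\delta^2Z^2/4}]-1)$. For $\delta=0$, it is $\Ebb[W^2]=1/2$. In both cases it equals $\Ebb[G_\delta(Z^2/2)]$, and \eqref{eq:Gd} finishes the proof. \qed

\section{Proposed strategy: the NT-SA strategy}
\label{sec:strategy}

\subsection{Target allocation ratio}
The target proportion for arm $1$ is the unknown Neyman ratio $p$. We assume only that it lies in a known interval.

\begin{assumption}\label{asm:ratio}
There are known constants $0<\wl<\wu<1$ such that $p(\nu)\in[\wl,\wu]$.
\end{assumption}
Let $\cM$ be the set of all such bandit models, and let $\eta=\min\{\wl,1-\wu\}$. \citet{Kato2022} assume bounded means and $1/C_{\sigma^2}<\sigma_a^2<C_{\sigma^2}$ for a known $C_{\sigma^2}$. This places $p$ in the interior of the interval with $\wl=1-\wu=1/(1+C_{\sigma^2})$, so their models are covered.

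\subsection{Sampling rule with Neyman tracking}
In the first four rounds, we draw each arm twice. For $t\ge4$, let $n_{a,t}=N_{a,t}-1$, and let $\hat\sigma^2_{a,t}$ be the sample variance of arm $a$ with divisor $n_{a,t}$. With $\clip(v)=\min\{\max\{v,\wl\},\wu\}$, we set
\begin{equation}\label{eq:sampling}
\hat w_t=\clip\Big(\frac{\hat\sigma_{1,t}}{\hat\sigma_{1,t}+\hat\sigma_{0,t}}\Big),\qquad
A_{t+1}=\ind\Big[\frac{n_{1,t}}{n_{1,t}+n_{0,t}}\le\hat w_t\Big].
\end{equation}

\begin{remark}[Origin of the rule and role of the truncation]
Up to the truncation and the shift of the counts by one, \eqref{eq:sampling} is the allocation rule that \citet{Robbins1967} used for interval estimation. The truncation matters here. \citet{Wu2018} show that the error of such a rule without it decays only polynomially. \citet{Li2026} show that any consistent strategy that tracks $p$ over all Gaussian models has exponent zero.
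\end{remark}

\subsection{Recommendation rule with the sample average}
Let $\bar X_{a,T}$ be the average of all rewards observed from arm $a$. We recommend $\hat a_T=\ind[\bar X_{1,T}\ge\bar X_{0,T}]$. Algorithm~\ref{alg} summarizes the strategy. Its sampling rule does not use $T$.

\begin{algorithm}[tb]
\caption{NT-SA strategy}
\label{alg}
\begin{algorithmic}
\STATE {\bfseries Parameter:} $0<\wl<\wu<1$.
\STATE {\bfseries Initialization:} Draw each arm twice.
\FOR{$t=4$ to $T-1$}
\STATE Compute $\hat w_t$ and draw the arm $A_{t+1}$ given by \eqref{eq:sampling}.
\ENDFOR
\STATE Recommend the arm with the larger sample average.
\end{algorithmic}
\end{algorithm}

\section{Asymptotic optimality of the NT-SA strategy}
\label{sec:opt}
We first define the range of gaps. For $p,w\in(0,1)$, put
\[
r=\frac{w(1-p)}{p(1-w)},\qquad
\ell_p(w)=\frac{(w-p)^2}{w(1-w)+(w-p)^2},\qquad
J_p(w)=\frac12\log(1-w+wr^2)-w\log r .
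\]
Here, $\ell_p(w)$ is the fraction of the budget that is wasted by using the proportion $w$ in place of $p$. The quantity $J_p(w)$ is the large deviation cost, under that allocation, of sample variances that point to $w$. The \emph{critical gap} $\delta_*(p)\ge0$ is given by
\begin{equation}\label{eq:critical}
\delta_*(p)^2=\inf_{w\in[\wl,\wu],\ w\ne p}\ \frac{2J_p(w)}{\ell_p(w)} .
\end{equation}

\begin{lemma}\label{lem:critical}
Let $r_0=\wl(1-\wu)/(\wu(1-\wl))$. For all $p\in[\wl,\wu]$, we have $2\max\{\eta,r_0^2\}\le\delta_*(p)^2\le2$.
\end{lemma}
The proof is in Appendix~\ref{app:critical}. For $\gamma\in(0,1)$, let
\[
\cM_\gamma=\{\nu\in\cM:\delta(\nu)\le\gamma\,\delta_*(p(\nu))\},\qquad K=\Big\lceil\frac{\log(2/\eta^2)}{\log(1/\gamma)}\Big\rceil .
\]

\begin{theorem}[Upper bound of the NT-SA strategy]\label{thm:upper}
Fix $\gamma\in(0,1)$. The NT-SA strategy has the following properties.
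\begin{itemize}
\item[(i)] For all $T\ge4$ and all $\nu\in\cM_\gamma$,
\[
0\le D_T(\nu)\le\sqrt{\frac2\eta}\,\Big\{3+\frac{2}{\gamma\eta}\Big(\log(2K)+\frac1{1-\gamma}\Big)\Big\}.
\]
\item[(ii)] As $T\to\infty$, we have $D_T(\nu)\le d(\delta(\nu))+o(1)$ uniformly over $\nu\in\cM_\gamma$.
\item[(iii)] As $T\to\infty$, we have $D_T(\nu)=d(\delta(\nu))+o(1)$ uniformly over those $\nu\in\cM_\gamma$ for which $p(\nu)$ lies in a given compact subset of $(\wl,\wu)$.
\end{itemize}
\end{theorem}

Together with Theorem~\ref{thm:lower}, this gives the exact optimal performance. The infima below run over all strategies.

\begin{corollary}[Asymptotic optimality of the NT-SA strategy]\label{cor:opt}
\leavevmode
\begin{itemize}
\item[(a)] If $p(\nu)\in(\wl,\wu)$ and $\delta(\nu)<\delta_*(p(\nu))$, then the NT-SA strategy satisfies \eqref{eq:exact}.
\item[(b)] If $\delta_T>0$ and $\delta_T\to\delta<\inf_{p\in[\wl,\wu]}\delta_*(p)$, then
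\[
\inf\ \sup_{\nu\in\cM:\ \delta(\nu)=\delta_T}e_T(\nu)=\Phi\Big(-\delta_T\sqrt{T-d(\delta)+o(1)}\Big).
\]
\item[(c)] Let $c_0=\max_{u>0}u\Phi(-u)$. The minimax simple regret, in units of $\sigma_1+\sigma_0$, is
\[
\inf\ \sup_{\nu\in\cM}\ \delta(\nu)\,e_T(\nu)=\frac{c_0}{\sqrt{T-1/2+o(1)}} .
\]
\end{itemize}
The NT-SA strategy attains the right-hand sides in (b) and (c).
\end{corollary}

By Lemma~\ref{lem:critical}, $\delta_*(p)$ tends to $\sqrt2$ as $[\wl,\wu]$ shrinks to $p$. So for every $\delta<\sqrt2$, the constant $d(\delta)$ in Theorem~\ref{thm:lower} is the best possible.

For a given interval, the condition on the gap cannot be relaxed beyond the critical value. To state this, let $\Gamma(\nu)=\liminf_T-T^{-1}\log e_T(\nu)$. Call a strategy \emph{small-gap optimal} if two conditions hold. First, $e_T(\nu)\to0$ for all $\nu\in\cM$. Second, $\liminf\Gamma(\nu)/\delta(\nu)^2\ge1/2$ whenever the two means tend to a common limit while the variances stay fixed with $p\in(\wl,\wu)$. The NT-SA strategy has both properties, by Theorem~\ref{thm:upper} and Lemma~\ref{lem:rep} below.

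\begin{proposition}\label{prp:range}
A small-gap optimal strategy has $\Gamma(\nu)<\delta(\nu)^2/2$, and hence unbounded deficiency, at every $\nu\in\cM$ with $\delta(\nu)>\delta_*(p(\nu))$.
\end{proposition}
This follows from a standard change of measure (Appendix~\ref{app:range}). We now prove Theorem~\ref{thm:upper} and Corollary~\ref{cor:opt}.

\subsection{The number of lost samples}
For $x,y>0$, define
\[
L(x,y)=x+y-\Big(\frac{p_1^2}{x}+\frac{p_0^2}{y}\Big)^{-1}=(x+y)\,\ell_p\Big(\frac{x}{x+y}\Big),
\qquad L_T=L(N_{1,T},N_{0,T}).
\]
The next lemma shows that $L_T$ is the random number of samples lost by missing the Neyman ratio.

\begin{lemma}\label{lem:rep}
Under the NT-SA strategy, for all $T\ge4$ and $\nu\in\cM$, we have $n_{a,T}\ge\eta(T-3)$ for both arms, $0\le L_T\le(1-\eta/2)T$, and
\[
e_T(\nu)=\Ebb_\nu\Big[\Phi\big(-\delta\sqrt{T-L_T}\big)\Big].
\]
\end{lemma}
\begin{proof}
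The inequality $n_{a,t}\ge\eta(t-3)$ holds at $t=4$ and is preserved when arm $a$ is drawn. If arm $a$ is not drawn in round $t+1$, then \eqref{eq:sampling} gives $n_{a,t+1}=n_{a,t}\ge\eta(t-2)$. This proves the first claim. It follows that $T-L_T\ge\min_aN_{a,T}\ge1+\eta(T-3)\ge\eta T/2$.

List the rewards of each arm in the order in which they are drawn. The event $\{N_{1,T}=k\}$ is determined by the successive sample variances of the first $k$ rewards of arm $1$ and the first $T-k$ rewards of arm $0$. By Proposition~\ref{prp:helmert}, it is independent of the averages of those rewards. The conditional probability of misidentification given this event is thus
\[
\Phi\Big(-|\mu_1-\mu_0|\big/\sqrt{\sigma_1^2/k+\sigma_0^2/(T-k)}\Big)=\Phi\big(-\delta\sqrt{T-L(k,T-k)}\big).\qedhere
\]
\end{proof}

By \eqref{eq:G}, the error depends on an exponential moment of $L_T$. A limit law for $L_T$ is therefore not enough, and neither is a tail bound with a prefactor that grows with $T$. The following bound has no such prefactor.

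\begin{lemma}\label{lem:tail}
Let $\mathcal E$ be the sum of two independent standard exponential variables. For all $T\ge4$, $\nu\in\cM$, and $\gamma\in(0,1)$, the variable $L_T$ is stochastically smaller than
\[
3+\frac{2}{\gamma\,\delta_*(p)^2}\big(2\log(2K)+\mathcal E\big).
\]
\end{lemma}

\begin{lemma}\label{lem:limit}
Let $\nu_T\in\cM$ satisfy $p(\nu_T)\to p_\infty$. Under $\Pbb_{\nu_T}$, there are random variables $\tilde L_T$ converging in distribution to $Z^2/2$ such that $L_T\le\tilde L_T+o_P(1)$. If $p_\infty\in(\wl,\wu)$, then $L_T=\tilde L_T+o_P(1)$.
\end{lemma}
These two lemmas are proved in Appendices~\ref{app:tail} and~\ref{app:limit}.

\subsection{From lost samples to the deficiency}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemma~\ref{lem:rep} and \eqref{eq:G} give $D_T(\nu)\ge0$ and
\begin{equation}\label{eq:DL}
G_{T,\delta}(D_T(\nu))=\Ebb_\nu[G_{T,\delta}(L_T)].
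\end{equation}
Let $\alpha=\sqrt{2/\eta}\ge1$. We have $G_\delta\le G_{T,\delta}$ on $[0,T)$, and $G_{T,\delta}(L_T)\le\alpha G_\delta(L_T)$ by Lemma~\ref{lem:rep}.

\emph{Part (i).} These inequalities, \eqref{eq:DL}, and Bernoulli's inequality yield
\[
e^{\delta^2D_T(\nu)/2}\le1+\alpha\big(\Ebb_\nu[e^{\delta^2L_T/2}]-1\big)\le\Ebb_\nu[e^{\delta^2L_T/2}]^\alpha .
\]
Put $\beta=\delta^2/(\gamma\delta_*(p)^2)$, so that $\beta\le\gamma$. Then $\log\Ebb[e^{\beta\mathcal E}]=-2\log(1-\beta)\le2\beta/(1-\gamma)$. By Lemma~\ref{lem:tail},
\[
\frac2{\delta^2}\log\Ebb_\nu[e^{\delta^2L_T/2}]\le3+\frac{4}{\gamma\,\delta_*(p)^2}\Big(\log(2K)+\frac1{1-\gamma}\Big).
\]
The claim follows because $\delta_*(p)^2\ge2\eta$.

\emph{Parts (ii) and (iii).} Take any sequence $\nu_T\in\cM_\gamma$, and write $\delta_T=\delta(\nu_T)$. By Lemma~\ref{lem:critical}, part (i), and Lemma~\ref{lem:tail}, every subsequence has a further subsequence along which
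\[
\delta_T\to\delta\in[0,\gamma\sqrt2],\qquad p(\nu_T)\to p_\infty,\qquad D_T(\nu_T)\to D\in[0,\infty),
\]
and $L_T$ converges in distribution to some $L_\infty$. Since $d$ is continuous on $[0,\gamma\sqrt2]$, it suffices to show that $D\le d(\delta)$, with equality when $p_\infty\in(\wl,\wu)$.

We have $G_{T,\delta_T}(L_T)\le\alpha L_Te^{\delta_T^2L_T/2}$. By Lemma~\ref{lem:tail}, this is stochastically smaller than the integrable variable $C(1+\mathcal E)e^{\gamma\mathcal E}$, where $C$ depends only on $\eta$ and $\gamma$. The variables $G_{T,\delta_T}(L_T)$ are therefore uniformly integrable, and \eqref{eq:DL} gives $G_\delta(D)=\Ebb[G_\delta(L_\infty)]$. By Lemma~\ref{lem:limit}, $L_\infty$ is stochastically smaller than $Z^2/2$, and it has the law of $Z^2/2$ when $p_\infty\in(\wl,\wu)$. Now apply \eqref{eq:Gd} and the strict monotonicity of $G_\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
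Part (a) follows from Theorem~\ref{thm:upper}(iii), because $\Phi(-u)\sim e^{-u^2/2}/(u\sqrt{2\pi})$ as $u\to\infty$ and $e^{\delta^2d(\delta)/2}=(1-\delta^2/2)^{-1/2}$.

For the lower bounds in (b) and (c), apply Theorem~\ref{thm:lower} with a fixed density whose support is compact and satisfies Assumption~\ref{asm:ratio}. A strategy may be chosen separately for each $T$, so the conclusion passes to the infimum. For (c), fix $x<1/2$ and take $\delta_T=u_0/\sqrt{T-x}$, where $u_0$ attains $c_0$. This gives the lower bound $c_0/\sqrt{T-x}$ for all large $T$.

The upper bound in (b) is Theorem~\ref{thm:upper}(ii). For (c), fix $x>1/2$ and choose $\epsilon\in(0,\sqrt{2\eta})$ with $d(\epsilon)<x$. For large $T$, every $\nu\in\cM$ with $\delta\le\epsilon$ has $D_T(\nu)\le x$, and hence $\delta e_T(\nu)\le c_0/\sqrt{T-x}$. For $\delta>\epsilon$, Lemma~\ref{lem:rep} gives $\delta e_T(\nu)\le\delta e^{-\delta^2\eta T/4}$, which is exponentially small in $T$, uniformly over $\delta>\epsilon$.
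\end{proof}

\section{Numerical illustration}
\label{sec:numerical}
Table~\ref{table:values} evaluates the limits in \eqref{eq:d} and \eqref{eq:exact}; we report no simulations. The function $d$ is increasing and $d(1.25)<1$. So if $\nu\in\cM$ and $\delta<\min\{\delta_*(p),1.25\}$, then for all large $T$ the NT-SA strategy with $T+1$ samples errs less often than the oracle with $T$ samples.

\begin{table}[h]
\caption{The limiting cost of unknown variances.}
\label{table:values}
\centering
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
Standardized gap $\delta$ & $\to0$ & $0.25$ & $0.5$ & $0.75$ & $1$ & $1.25$\\
\hline
Deficiency $d(\delta)$ & $0.500$ & $0.508$ & $0.534$ & $0.587$ & $0.693$ & $0.973$\\
\hline
Error relative to the oracle & $1.000$ & $1.016$ & $1.069$ & $1.180$ & $1.414$ & $2.138$\\
\hline
\end{tabular}
\end{table}

For example, suppose that the standard deviations are known to be within a factor of four of each other. Then $[\wl,\wu]=[0.2,0.8]$, and $\delta_*(p)>0.63$ by Lemma~\ref{lem:critical}. All the scenarios simulated by \citet{Kato2022} satisfy this restriction and have $\delta<0.031$.

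\section{Discussion and related work}
\label{sec:related}

\subsection{Optimality in BAI with a fixed budget}
Most optimality results in this setting concern exponents. \citet{Kato2023,Kato2024a} continues the small-gap analysis of \citet{Kato2022}. \citet{Wu2018} compute the exponent of a two-phase rule with estimated variances, and \citet{Li2026} show that combining tracking with uniform sampling improves on uniform sampling alone. In other models the exponent of the oracle cannot be attained on all instances; see \citet{Degenne2023} and \citet{Wang2024} for two Bernoulli arms and \citet{Goldberger2026} for three or more arms. For gaps of order $T^{-1/2}$, \citet{Adusumilli2022} and \citet{Kato2024b} show that the Neyman allocation is minimax to first order. None of these criteria can tell a deficiency of one sample from a deficiency of $\sqrt T$ samples. We know of no earlier result that gives the optimal constant in the probability of misidentification with unknown variances.

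\subsection{Sequential estimation and response-adaptive designs}
A bounded cost of unknown variances is a classical phenomenon in the \emph{estimation} of a difference of normal means \citep{Robbins1967,Ghosh1980,Woodroofe1990}. The independence argument in Lemma~\ref{lem:rep} comes from that literature. In clinical trials, \citet{Hu2003} relate the loss of power to the variance of the allocation. \citet{Hu2006} give a Cram\'er--Rao bound for that variance, and \citet{Hu2009} attain it with tracking rules of the same kind as ours. Lemma~\ref{lem:limit} is a version of their limit theorem, and we include a proof to cover drifting parameters and the truncation.

These works do not give the relative size of an exponentially small error probability. That requires Lemma~\ref{lem:tail} for the upper bound, and Theorem~\ref{thm:conv} for a lower bound that covers all sampling and recommendation rules. The form of Theorem~\ref{thm:conv} is inspired by the convolution theorem of \citet{Hajek1970}. Ours concerns an event of vanishing probability, and its noise is not Gaussian.

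\subsection{Limitations}
The upper bound uses the independence of the Gaussian sample mean and sample variance, and we make no claim for other reward distributions. We do not treat the case $\delta=\delta_*(p)$, and we give no rate for the $o(1)$ terms. The constant in Theorem~\ref{thm:upper}(i) is not optimized. Finally, \citet{Kato2022} conjecture that sample averages can replace their AIPW estimator. Our result shows that sample averages are optimal under deterministic tracking; we do not analyze their randomized sampling rule.

\section{Conclusion}
For two Gaussian arms with a bounded variance ratio and a gap below the critical value, we found the optimal probability of misidentification up to a vanishing number of samples. Not knowing the variances costs $d(\delta)$ samples, which tends to one half as the gap closes. A truncated tracking rule attains this cost, and the convolution theorem shows that no adaptive strategy can reduce it on any neighborhood of models. The corresponding constant for non-Gaussian rewards remains open.

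\appendix

\section{Preliminaries}
\label{app:prelim}
We may generate the rewards of each arm in advance as an i.i.d.\ sequence and reveal them in order. Let $\sigma_a^2R_{a,n}$ be the sample variance, with divisor $n$, of the first $n+1$ rewards of arm $a$. The following facts are standard.

\begin{proposition}[Helmert transformation]\label{prp:helmert}
The variables $R_{a,n}$, $n\ge1$, are the running averages of an i.i.d.\ sequence of $\chi^2_1$ variables. The average of the first $n+1$ rewards of arm $a$ is independent of $(R_{a,1},\dots,R_{a,n})$.
\end{proposition}

\begin{proposition}[Random indices, \citealp{Anscombe1952}]\label{prp:anscombe}
Let $k_T\to\infty$ be deterministic integers, and let $i_T$ be random integers with $i_T/k_T\to1$ in probability. Then $R_{a,i_T}-R_{a,k_T}=o_P(k_T^{-1/2})$.
\end{proposition}

\begin{proposition}[Maximal Chernoff bound]\label{prp:maximal}
Let $h(u)=(u-1-\log u)/2$. For all $b,y>0$,
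\[
\Pbb\big(h(R_{a,n})\ge y\text{ for some }n\ge b\big)\le2e^{-by}.
\]
\end{proposition}
\begin{proof}
Let $u$ be either of the two solutions of $h(u)=y$, and let $\lambda=(1-1/u)/2$. The process $\exp(n\lambda R_{a,n})(1-2\lambda)^{n/2}$ is a positive martingale with mean one. It is at least $e^{ny}$ when $u$ lies between $1$ and $R_{a,n}$. Apply Ville's inequality to each of the two solutions.
\end{proof}

\begin{proposition}[From Lemma~1 of \citealp{Kaufmann2016}]\label{prp:kcg}
For Gaussian bandit models $\lambda=(\lambda_1,\lambda_0)$ and $\nu=(\nu_1,\nu_0)$, any strategy, and any event $E$ determined by the experiment,
\[
\sum_a\Ebb_\lambda[N_{a,T}]\,\KL(\lambda_a,\nu_a)\ge\Pbb_\lambda(E)\log\frac1{\Pbb_\nu(E)}-\log2 .
\]
\end{proposition}

\section{Proof of Theorem~\ref{thm:conv}: the convolution theorem}
\label{app:conv}
For $a\in\{1,0\}$, define
\[
U_a=\frac1{\sqrt T}\sum_{t=1}^T\ind[A_t=a]\frac{X_t-m}{\sigma_a},\qquad
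V_a=\frac1{\sqrt T}\sum_{t=1}^T\ind[A_t=a](\xi_t^2-1),\qquad
B_T=\sum_a\big(|U_a|+|V_a|\big).
\]
Then $S_T=\sqrt T(U_1-U_0)$. We first show that $B_T$ stays bounded in mean on the rare event that $S_T$ is bounded.

\begin{lemma}\label{lem:bridge}
For each $M>0$, there is a constant $C_M$ such that $\sqrt{2\pi T}\,\Ebb_\theta\big[B_T\ind[|S_T|\le M]\big]\le C_M$ for all $T$, all $\theta$, and all strategies.
\end{lemma}
\begin{proof}
The density of $S_T$ is at most $(2\pi T)^{-1/2}$. So it suffices to bound $\Ebb^s[B_T]$ for $|s|\le M$, where $\Ebb^s$ is expectation under $\Pbb_\theta$ given $S_T=s$. Under this law, $(S_t)$ is a Gaussian bridge independent of $\omega$.

Put $k_t=T-t+1$ and $\beta_t=(s-S_{t-1})/k_t$. Given $(\omega,\xi_1,\dots,\xi_{t-1})$, the arm $A_t$ is determined and $\xi_t\sim\cN(\beta_t,1-1/k_t)$. In particular, $\xi_t^2-1$ has conditional mean $\beta_t^2-1/k_t$ and conditional variance at most $2+4\beta_t^2$. Also $\beta_t\sim\cN(s/T,1/k_t-1/T)$, so
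\[
\sum_t\Ebb^s|\beta_t|\le M+2\sqrt T,\qquad\sum_t\Ebb^s[\beta_t^2]\le M^2+1+\log T=:b_T .
\]
Split each of $\sqrt TU_a$ and $\sqrt TV_a$ into a martingale and a predictable part, and bound the martingale in $L^2$. This gives
\[
\sqrt T\,\Ebb^s|U_a|\le\sqrt T+M+2\sqrt T,\qquad\sqrt T\,\Ebb^s|V_a|\le\sqrt{2T+4b_T}+2b_T .
\]
Both right-hand sides are $O(\sqrt T)$, with constants that depend only on $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
All limits are taken along the given subsequence. Because $S_T$ is independent of $\theta$, replacing $q_T$ by $\tilde q_T$ changes $\rho_T$ by at most $\|q_T-\tilde q_T\|_1$ in $L^\infty$. We may thus assume that $q_T=\tilde q_T$. Constants below are uniform over the compact set that supports these densities.

Put $\rho^1=\rho$ and $\rho^0=1-\rho$. In Steps 1--4 we fix $j\in\{1,0\}$ and write $g=\ind[\hat a_T=j]$. For every $\psi\in C_c(\R)$,
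\begin{equation}\label{eq:rho}
\sqrt{2\pi T}\,\Ebb[g\,\psi(S_T)]\to\int\psi(s)\rho^j(s)\dd s .
\end{equation}

\medskip\noindent\textbf{Step 1: integration by parts in $\theta$.}
The history $H=(\omega,X_1,\dots,X_T)$ determines $A_1,\dots,A_T$ and $g$, through maps that do not involve $\theta$. With respect to a measure that does not depend on $\theta$, its density under $\Pbb_\theta$ is $e^{\cL}$, where $\cL=-\sum_t(\log\sigma_{A_t}+\xi_t^2/2)$. Define
\[
Y_T=\frac{N_{1,T}-p_1T}{\sqrt{Tp_1p_0}},\qquad
Z_T=\frac{p_0U_1+p_1U_0}{\sqrt{p_1p_0}},\qquad
Z'_T=\frac{p_0V_1-p_1V_0}{\sqrt{2p_1p_0}},\qquad
\zeta_T=(S_T,Y_T,Z_T,Z_T').
\]
For fixed $H$, these are smooth functions of $\theta$. We differentiate them along the vector fields
\[
\cD=-\sqrt{\frac{\sigma_1\sigma_0}{T}}\;\partial_m,\qquad
\cD'=-\frac{p_0\sigma_1\partial_{\sigma_1}-p_1\sigma_0\partial_{\sigma_0}}{\sqrt{2Tp_1p_0}} .
\]
The basic derivatives are
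\begin{gather*}
\partial_mU_a=-\frac{N_{a,T}}{\sigma_a\sqrt T},\qquad
\partial_mV_a=-\frac{2U_a}{\sigma_a},\qquad
\sigma_a\partial_{\sigma_a}U_a=-U_a,\qquad
\sigma_a\partial_{\sigma_a}V_a=-2V_a-\frac{2N_{a,T}}{\sqrt T},\\
\partial_m\cL=\sqrt T\sum_a\frac{U_a}{\sigma_a},\qquad
\sigma_a\partial_{\sigma_a}\cL=\sqrt T\,V_a,\qquad
\sigma_1\partial_{\sigma_1}p_1=-\sigma_0\partial_{\sigma_0}p_1=p_1p_0 .
\end{gather*}
They give the exact identities
\begin{equation}\label{eq:exactder}
\cD\cL=-Z_T,\qquad\cD'\cL=-Z_T',\qquad\cD S_T=Y_T,\qquad\cD Y_T=0,\qquad\cD'S_T=Z_T/\sqrt2 .
\end{equation}
Since $N_{a,T}/T=p_a+O(|Y_T|/\sqrt T)$, they also give
\begin{equation}\label{eq:approxder}
\cD\zeta_T=(Y_T,0,1,0)+O\Big(\frac{|Y_T|+B_T}{\sqrt T}\Big),\qquad
\cD'\zeta_T=\Big(\frac{Z_T}{\sqrt2},\frac1{\sqrt2},0,1\Big)+O\Big(\frac{|Y_T|+B_T}{\sqrt T}\Big).
\end{equation}

Let $\Psi_T(\theta,H)$ be smooth in $\theta$, with $|\Psi_T|\le C\,\ind[|S_T|\le M]$ for fixed $C$ and $M$, and with $\cD\Psi_T$ integrable. Write $\cD=v\cdot\nabla_\theta$. For each $H$, the integral of $\mathrm{div}(q_Tv\Psi_Te^{\cL})$ over $\Theta$ is zero. Integrating over $H$ yields
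\[
\big|\Ebb[\cD\Psi_T-Z_T\Psi_T]\big|\le\int|\mathrm{div}(q_Tv)|\;\Ebb_\theta|\Psi_T|\dd\theta
=O\Big(\frac{1+\|\nabla q_T\|_1}{\sqrt T}\Big)\cdot O\Big(\frac1{\sqrt T}\Big).
\]
The same argument applies to $\cD'$ when $\cD'\Psi_T$ is integrable. Therefore
\begin{equation}\label{eq:ibp}
\sqrt T\,\Ebb[\cD\Psi_T-Z_T\Psi_T]\to0,\qquad\sqrt T\,\Ebb[\cD'\Psi_T-Z'_T\Psi_T]\to0 .
\end{equation}

\medskip\noindent\textbf{Step 2: the limit measure.}
Define a measure on $\R^4$, with coordinates $(s,y,z,z')$, by $\Lambda_T(\cdot)=\sqrt{2\pi T}\,\Pbb(\zeta_T\in\cdot\,,\ \hat a_T=j)$. Its $s$-marginal is dominated by Lebesgue measure. Along a further subsequence, $\Lambda_T$ therefore converges vaguely to a Radon measure $\Lambda$.

For $F\in C_c^\infty(\R^4)$, apply \eqref{eq:ibp} to $\Psi_T=gF(\zeta_T)$. Both $S_T$ and $Y_T$ are bounded on the support of $F$. By Lemma~\ref{lem:bridge}, the remainders in \eqref{eq:approxder} thus contribute $O(T^{-1/2})$ to \eqref{eq:ibp}. In the limit,
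\begin{equation}\label{eq:stein}
\int\big(y\,\partial_sF+\partial_zF-zF\big)\dd\Lambda=0,\qquad
\int\Big(\frac{z\,\partial_sF+\partial_yF}{\sqrt2}+\partial_{z'}F-z'F\Big)\dd\Lambda=0 .
\end{equation}
Change coordinates to $(b,c,z,z')$, where $b=s-yz$ and $c=y-z'/\sqrt2$. This is a diffeomorphism of $\R^4$, with inverse
\[
s=b+(c+z'/\sqrt2)z,\qquad y=c+z'/\sqrt2 .
\]
In the new coordinates, \eqref{eq:stein} reads $\int(\partial_zF-zF)\dd\Lambda=\int(\partial_{z'}F-z'F)\dd\Lambda=0$. Replacing $F$ by $e^{(z^2+z'^2)/2}F$, we see that the measure $e^{(z^2+z'^2)/2}\Lambda$ has zero distributional derivatives in $z$ and $z'$. It is therefore the product of a Radon measure in $(b,c)$ and Lebesgue measure in $(z,z')$. In other words, $\Lambda=\Lambda'\otimes\cN(0,1)\otimes\cN(0,1)$ for a Radon measure $\Lambda'$ on $\R^2$. The $s$-marginal of $\Lambda$ is then
\begin{equation}\label{eq:marginal}
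\Lambda_S=\int\mathrm{Law}\big(b+(c+Z'/\sqrt2)Z\big)\,\Lambda'(\mathrm db,\mathrm dc).
\end{equation}

\medskip\noindent\textbf{Step 3: the mass that escapes to infinity.}
We claim that
\begin{equation}\label{eq:escape}
\rho^j(s)\dd s=\Lambda_S(\mathrm ds)+C_j\dd s\qquad\text{for some constant }C_j\ge0 .
\end{equation}
This step covers the strategies whose allocation is not within $O(T^{-1/2})$ of the Neyman ratio.

Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$, and equal to $0$ outside $[-2,2]$. For $\kappa>0$, put $\chi_\kappa=\chi(y/\kappa)\chi(z/\kappa)\chi(z'/\kappa)$. For nonnegative $\psi\in C_c(\R)$, \eqref{eq:rho} gives $\int\psi(s)\chi_\kappa\dd\Lambda\le\int\psi\rho^j\dd s$. By Fatou's lemma as $\kappa\to\infty$, the difference $\rho^j\dd s-\Lambda_S$ is a nonnegative measure.

Now let $\psi\in C_c^\infty(\R)$, and apply \eqref{eq:ibp} to
\[
\Psi_T=g\,\psi(S_T)\,\frac{1-\chi(Y_T/\kappa)}{Y_T},
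\]
which we take to be zero when $Y_T=0$. We have $|\Psi_T|\le|\psi(S_T)|/\kappa$, and \eqref{eq:exactder} gives $\cD\Psi_T=g\,\psi'(S_T)(1-\chi(Y_T/\kappa))$. As $|Z_T|+|Z'_T|=O(B_T)$, Lemma~\ref{lem:bridge} shows that
\[
\limsup_{T\to\infty}\Big|\int\psi'(s)\big(1-\chi(y/\kappa)\big)\dd\Lambda_T\Big|
\le\limsup_{T\to\infty}\sqrt{2\pi T}\,\Ebb|Z_T\Psi_T|\le\frac{C_\psi}{\kappa},
\]
where $C_\psi$ does not depend on $\kappa$. Next, $0\le\chi(y/\kappa)-\chi_\kappa\le(|z|+|z'|)/\kappa$. After enlarging $C_\psi$, Lemma~\ref{lem:bridge} also gives
\[
\int|\psi'(s)|\big(\chi(y/\kappa)-\chi_\kappa\big)\dd\Lambda_T\le\frac{C_\psi}\kappa .
\]
Add the two bounds, and use \eqref{eq:rho} and vague convergence. We obtain
\[
\Big|\int\psi'\rho^j\dd s-\int\psi'(s)\chi_\kappa\dd\Lambda\Big|\le\frac{2C_\psi}\kappa .
\]
By dominated convergence as $\kappa\to\infty$, the measure $\rho^j\dd s-\Lambda_S$ has zero distributional derivative. This proves \eqref{eq:escape}.

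\medskip\noindent\textbf{Step 4: factoring out the noise.}
Conditioning on $Z'$ gives, for $\tau\in\R$,
\[
\Ebb\big[e^{i\tau(c+Z'/\sqrt2)Z}\big]=\Ebb\big[e^{-\tau^2(c+Z'/\sqrt2)^2/2}\big]
=\frac1{\sqrt{1+\tau^2/2}}\,\exp\Big\{c^2\Big(\frac1{1+\tau^2/2}-1\Big)\Big\}.
\]
The first factor is the characteristic function of $W$. The second is the characteristic function of a compound Poisson variable $\Xi_c$ with rate $c^2$ and Laplace jumps of variance one. Convolution with $f$ leaves Lebesgue measure unchanged, so \eqref{eq:marginal} and \eqref{eq:escape} give
\[
\rho^j\dd s=f*\lambda^j,\qquad\text{where}\quad\lambda^j=\int\mathrm{Law}(b+\Xi_c)\,\Lambda'(\mathrm db,\mathrm dc)+C_j\dd s
\]
is a nonnegative measure.

\medskip\noindent\textbf{Step 5: deconvolution.}
Let $\lambda=\lambda^1+\lambda^0$. Since $\rho^1+\rho^0=1$ and $f$ is even, we have $\int(f*\psi)\dd\lambda=\int\psi\dd s$ for all nonnegative Borel functions $\psi$, and hence for all integrable ones.

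Given $u\in C_c^\infty(\R)$, let $\psi$ be the Schwartz function with Fourier transform $\sqrt{1+\tau^2/2}\;\hat u(\tau)$. Then $f*\psi=u$. It follows that $u$ is $\lambda$-integrable and that $\int u\dd\lambda=\int\psi\dd s=\int u\dd s$. Thus $\lambda$ is Lebesgue measure. Consequently $\lambda^1$ has a density $\phi$ with values in $[0,1]$, and $\rho=f*\phi$.
\end{proof}

\section{Proof of Lemma~\ref{lem:critical}}
\label{app:critical}
Both $J_p(w)$ and $\ell_p(w)$ are unchanged when $(p,w)$ is replaced by $(1-p,1-w)$. We may therefore assume $w<p$, so that $r_0\le r<1$ and $w\ge\eta$. Substitution and differentiation give
\begin{equation}\label{eq:Jint}
\ell_p(w)=\frac{w(1-w)(1-r)^2}{w+(1-w)r^2},\qquad
\log(1-w+wu)-w\log u=\int_u^1\frac{w(1-w)(1-v)}{v(1-w+wv)}\dd v .
\end{equation}
At $u=r^2$, the second expression is $2J_p(w)$. We have $1-w+wv\le1$ on the range of integration, and $-\log r\ge(1-r)+(1-r)^2/2$. Hence
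\[
2J_p(w)\ge w(1-w)(r^2-1-2\log r)\ge2w(1-w)(1-r)^2 .
\]
It follows that $2J_p(w)/\ell_p(w)\ge2(w+(1-w)r^2)\ge2\max\{\eta,r_0^2\}$. Finally, as $w\to p$ we have $r\to1$, and \eqref{eq:Jint} shows that the ratio tends to $2$. \qed

\section{Proof of Lemma~\ref{lem:tail}}
\label{app:tail}
Write $\delta_*=\delta_*(p)$ and $n_a=n_{a,T}$, so that $n_1+n_0=T-2$. Define
\[
M_a=\max\big\{n\,h(R_{a,n}):\ \eta^2(T-2)/2\le n\le T-2\big\}.
\]

\medskip\noindent\textbf{Step 1: a pathwise bound.}
We show that
\begin{equation}\label{eq:pathwise}
L_T\le3+\frac2{\delta_*^2}(M_1+M_0).
\end{equation}
The function $L$ vanishes when $x/(x+y)=p$, and it has two further properties.
\begin{itemize}
\item[(L1)] $L(x+x',y+y')\le L(x,y)+x'+y'$ for $x',y'\ge0$, because $(p_1^2/x+p_0^2/y)^{-1}$ increases in both arguments.
\item[(L2)] $L$ is nonincreasing in $x$ as long as $x/(x+y)\le p$, because $\partial_xL=1-\big(p_1+p_0\frac{p_0x}{p_1y}\big)^{-2}$.
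\end{itemize}
By (L1), $L_T\le L(n_1,n_0)+2$. Assume that $n_1/(T-2)\le p$. The other case follows by exchanging the arms, since we use only weak inequalities from \eqref{eq:sampling}.

If $n_0=1$, then (L2) gives $L(n_1,1)\le\lim_{x\downarrow0}L(x,1)=1$, and \eqref{eq:pathwise} holds. Otherwise, let $t+1>4$ be the last round in which arm $0$ is drawn. Put $i=n_{1,t}\le n_1$, $j=n_{0,t}=n_0-1$, and $w=i/(i+j)$. The sampling rule gives $w\ge\hat w_t\ge\wl$, and (L2) gives $L(n_1,n_0)\le L(i,j+1)$.

Suppose first that $w\ge p$. Then $i/(i+j+1)\le p\le i/(i+j)$, so $L(i,y)=0$ for some $y\in[j,j+1]$. By (L1), $L(i,j+1)\le1$, and \eqref{eq:pathwise} holds.

Suppose now that $w<p$. Then $\hat w_t\le w<\wu$, so the estimate before truncation is also at most $w$. This means that $u:=R_{1,i}/R_{0,j}\le r^2<1$. Minimizing over a common scale gives
\begin{equation}\label{eq:scale}
\min_{v>0}\big\{w\,h(uv)+(1-w)h(v)\big\}=\tfrac12\big\{\log(1-w+wu)-w\log u\big\}.
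\end{equation}
By \eqref{eq:Jint}, the right-hand side decreases in $u\in(0,1]$, and it equals $J_p(w)$ at $u=r^2$. Since $w\in[\wl,\wu]$, definition \eqref{eq:critical} yields
\[
L(i,j)=(i+j)\,\ell_p(w)\le\frac2{\delta_*^2}(i+j)J_p(w)\le\frac2{\delta_*^2}\big\{i\,h(R_{1,i})+j\,h(R_{0,j})\big\}.
\]
Moreover, $j\ge n_0/2\ge(1-p)(T-2)/2\ge\eta(T-2)/2$ and $i\ge\wl(i+j)\ge\eta j$. Both indices thus lie in the range that defines $M_a$. Finally, $L(i,j+1)\le L(i,j)+1$ by (L1), and \eqref{eq:pathwise} follows.

\medskip\noindent\textbf{Step 2: peeling.}
We use the usual peeling argument; see, for example, \citet{Garivier2011}. The range that defines $M_a$ is covered by $K$ intervals of the form $[b,b/\gamma]$. If $n\,h(R_{a,n})\ge x$ for some $n$ in such an interval, then $h(R_{a,n})\ge\gamma x/b$ for some $n\ge b$. Proposition~\ref{prp:maximal} then gives $\Pbb(M_a\ge x)\le2Ke^{-\gamma x}$ for all $x>0$.

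Hence $\gamma M_a-\log(2K)$ is stochastically smaller than a standard exponential variable. The variables $M_1$ and $M_0$ are independent, since each depends on the reward sequence of one arm only. The lemma now follows from \eqref{eq:pathwise}. \qed

\section{Proof of Lemma~\ref{lem:limit}}
\label{app:limit}
Write $p=p(\nu_T)$ and $n_a=n_{a,T}$. Let $\tilde w(i,j)$ be the value of $\hat\sigma_1/(\hat\sigma_1+\hat\sigma_0)$ computed from the first $i+1$ rewards of arm $1$ and the first $j+1$ rewards of arm $0$. Let $\hat w(i,j)=\clip(\tilde w(i,j))$. Then
\begin{equation}\label{eq:logit}
\log\frac{\tilde w(i,j)}{1-\tilde w(i,j)}=\log\frac p{1-p}+\frac12\log\frac{R_{1,i}}{R_{0,j}},
\end{equation}
and the law of the sequences $(R_{a,n})$ does not depend on $\nu_T$. Put
\[
w^\circ=\tilde w\big(\lfloor pT\rfloor,\lfloor(1-p)T\rfloor\big),\qquad\tilde L_T=\frac{T(w^\circ-p)^2}{p(1-p)} .
\]
At these indices, the last term of \eqref{eq:logit} is asymptotically normal with mean zero and variance $1/(2Tp(1-p))$. By the delta method, $\tilde L_T$ converges in distribution to $Z^2/2$.

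For large $T$, both arms are drawn after round $4$, by Lemma~\ref{lem:rep}. Let $(i,n_0-1)$ be the value of $(n_{1,t},n_{0,t})$ just before the last draw of arm $0$, and let $(n_1-1,j)$ be its value just before the last draw of arm $1$. Since $i\le n_1$ and $j\le n_0$, the sampling rule gives
\begin{equation}\label{eq:sandwich}
\hat w(i,n_0-1)\le\frac i{i+n_0-1}\le\frac{n_1}{T-3},\qquad
\frac{n_1-1}{T-3}\le\frac{n_1-1}{n_1-1+j}\le\hat w(n_1-1,j).
\end{equation}
In particular, $i\ge\eta(n_0-1)$ and $j\ge\eta(n_1-1)$. By Lemma~\ref{lem:rep}, all four indices are then bounded below by a deterministic sequence that tends to infinity.

By \eqref{eq:logit} and the strong law of large numbers, the two outer terms of \eqref{eq:sandwich} are $p+o_P(1)$. So are the four inner terms. Thus $n_1/T$ and $i/T$ are $p+o_P(1)$, while $n_0/T$ and $j/T$ are $1-p+o_P(1)$. Since $\clip$ is $1$-Lipschitz, Proposition~\ref{prp:anscombe} now shows that both outer terms equal $\clip(w^\circ)+o_P(T^{-1/2})$. The same therefore holds for $N_{1,T}/T$, and
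\[
L_T=T\,\ell_p(N_{1,T}/T)=\frac{T(\clip(w^\circ)-p)^2}{p(1-p)}+o_P(1).
\]
Because $p\in[\wl,\wu]$, we have $|\clip(w^\circ)-p|\le|w^\circ-p|$. If $p_\infty\in(\wl,\wu)$, equality holds with probability tending to one. \qed

\section{Proof of Proposition~\ref{prp:range}}
\label{app:range}
We follow the change of measure of \citet{Degenne2023} and \citet{Wang2024}, with an alternative that also changes the variances, as in \citet{Li2026}. By symmetry, assume $\mu_1>\mu_0$.

Since $\delta>\delta_*(p)$, there is $w\in(\wl,\wu)$ with $2J_p(w)<\delta^2\ell_p(w)$. By \eqref{eq:scale} with $u=r^2$, we can choose $s_1,s_0>0$ such that
\[
\frac{s_1}{s_1+s_0}=w,\qquad w\,h(s_1^2/\sigma_1^2)+(1-w)\,h(s_0^2/\sigma_0^2)=J_p(w).
\]
Let $m$ minimize $w(m-\mu_1)^2/\sigma_1^2+(1-w)(m-\mu_0)^2/\sigma_0^2$. The minimum is $\delta^2(1-\ell_p(w))$. With $\lambda_a=\cN(m,s_a^2)$, we get
\begin{equation}\label{eq:alt}
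w\,\KL(\lambda_1,\nu_1)+(1-w)\KL(\lambda_0,\nu_0)=J_p(w)+\frac{\delta^2}2\big(1-\ell_p(w)\big)<\frac{\delta^2}2 .
\end{equation}

Let $\lambda^k=(\cN(m,s_1^2),\cN(m+1/k,s_0^2))\in\cM$, whose best arm is $0$. Let $v_k$ be a limit point of $\Ebb_{\lambda^k}[N_{1,T}]/T$ as $T\to\infty$, and let $v\in[0,1]$ be a limit point of $(v_k)$. Apply Proposition~\ref{prp:kcg} with $E=\{\hat a_T=0\}$, which has probability tending to one under $\lambda^k$. Letting $T\to\infty$ and then $k\to\infty$ along the chosen subsequences gives
\begin{equation}\label{eq:com}
\Gamma(\nu')\le v\,\KL(\lambda_1,\nu_1')+(1-v)\KL(\lambda_0,\nu'_0)\qquad\text{for every $\nu'$ with best arm $1$.}
\end{equation}

First take $\nu'$ with variances $s_1^2$ and $s_0^2$ and with means $m+\epsilon(1-v)s_1^2$ and $m-\epsilon vs_0^2$, where $\epsilon>0$. The right-hand side of \eqref{eq:com} is then
\[
\frac{\delta(\nu')^2}2\cdot\frac{v(1-v)}{v(1-v)+(v-w)^2}.
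\]
As $\epsilon\downarrow0$, small-gap optimality forces $v=w$. Now take $\nu'=\nu$ in \eqref{eq:com} and use \eqref{eq:alt}. \qed

\end{document}
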